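# The Entire Regularization Path of the Quadratic Loss SVM in Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—Exact regularization path algorithms usually move from one breakpoint to the next. For the quadratic loss support vector machine (SVM) on $n$ points, the algorithm of Karasuyama and Takeuchi needs $O(n^3)$ time per move, and hence $O(n^4)$ time for a path of the typical length $O(n)$. We show that the breakpoints need not be visited in order. For every data set and every bounded kernel, on any fixed range of the regularization parameter, a path with $L$ breakpoints can be computed with polylogarithmically many products of an $n\times n$ matrix and an $n\times L$ matrix. A path of length $O(n)$ therefore costs $n^{\omega+o(1)}$, where $\omega$ is the exponent of matrix multiplication. We also prove the converse: such a path determines the product of two given matrices. Since a single SVM can be trained in nearly quadratic time, the entire path is as cheap as one fit, up to a factor $n^{o(1)}$, if and only if $\omega=2$. The method also computes cross validation paths and the path in the width of the Gaussian kernel.**

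***Index Terms*—support vector machines, parametric programming, matrix multiplication, computational complexity**

## I. Introduction

We consider a classifier $f(\boldsymbol x)=\boldsymbol w^\top\Phi(\boldsymbol x)$ trained on labeled points $(\boldsymbol x_i,y_i)$, $i=1,\dots,n$, with $y_i\in\{1,-1\}$, by solving

$$\min_{\boldsymbol w}\ \frac\lambda2\|\boldsymbol w\|_2^2+\frac12\sum_{i=1}^n\phi\big(\rho-y_if(\boldsymbol x_i)\big).\tag{1}$$

Here $\phi$ is the squared hinge loss or a Huber-type modification of it. Model selection calls for the solution at every $\lambda$ in some range. This family of solutions is the *regularization path*.

Path algorithms became popular because the whole path appeared to cost about as much as a single fit [6], [11]. Two quantities decide whether this is so. One is the number $L$ of breakpoints. It can be exponential for the hinge loss [9], but in experiments it is a small multiple of $n$ [11], [12]. The other is the cost per breakpoint, which is the subject of this paper.

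On a piecewise linear path, a breakpoint costs $O(n^2)$ if a matrix factorization is updated. Dynamic matrix inverse structures reduce the cost of such an update to $O(n^{1.53})$ [21], [24], a bound which stays at $n^{3/2}$ even if $\omega=2$; see [23] for a recent refinement. The path of (1) is piecewise rational. Karasuyama and Takeuchi [12] follow it by computing an eigenvalue decomposition at every breakpoint. This costs up to $O(n^3)$ each time, and they name this linear algebra as the obstacle to larger data sets. Approximate path methods [10], [15] avoid the breakpoints, but their grids have size polynomial in the inverse accuracy. We know of no earlier method that reaches $n^{\omega-1}$ per breakpoint.

In this study we determine the complexity of the problem. On a fixed range of $\lambda$, a path with $L\le n$ breakpoints costs the same as multiplying an $n\times n$ matrix by an $n\times L$ matrix, up to a factor $n^{o(1)}$. The upper bound also holds for longer paths. It makes no distributional assumption, includes the cost of finite precision arithmetic, and is polylogarithmic in the inverse accuracy. For $L=O(n)$ it is $O(n^{2.372})$ by [1], and $n^{9/4+o(1)}$ by the recent preprint [17].

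Our algorithm bisects the range of $\lambda$ in a small number of rounds. In each round it trains many SVMs by coordinate descent, with the *same* random sequence of coordinates for all of them. Although each run is sequential and nonlinear, the runs together reduce to matrix products.

Several ingredients are known. Recursive subdivision of the parameter range goes back to Eisner and Severance [7], and adaptive piecewise interpolation is used in [18]. Our certificate is the error bound of Pang [19]. The solver places randomized coordinate descent [20], [22] inside an accelerated proximal point loop [8], [13], [16]. Simultaneous training of related models appears in [4], and unrolling of coordinate steps in [5]. Our recursion is that of block triangular solvers [3]. What is new is the resulting output-sensitive bound for exact paths, together with the matching lower bound.

The rest of the paper is arranged as follows. Section II recalls the model and fixes the cost measure. Section III presents the algorithm, Section IV the lower bound, and Section V further paths. Section VI concludes. The proofs are in the Appendix.

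## II. The Quadratic Loss SVM and the Cost Model

Fix rational constants $\rho>0$ and $h>0$, allowing $h=\infty$. The function $\phi(\xi)$ equals $0$ for $\xi\le0$, $\xi^2$ on $[0,h]$, and $2h\xi-h^2$ for $\xi>h$. The squared hinge loss is the case $(\rho,h)=(1,\infty)$.

The input is the positive semidefinite matrix $Q_{ij}=y_iy_jK(\boldsymbol x_i,\boldsymbol x_j)$, where $K$ is the kernel of $\Phi$, and a range $[\lambda_{\min},\lambda_{\max}]$. We normalize so that $Q_{ii}\le1$. As derived in [12], the dual of (1) is

$$\min_{0\le\alpha_i\le h}\ \frac12\boldsymbol\alpha^\top(\boldsymbol Q+\lambda\boldsymbol I)\boldsymbol\alpha-\rho\lambda\mathbf 1^\top\boldsymbol\alpha,\tag{2}$$

and $f(\boldsymbol x)=\lambda^{-1}\sum_i\alpha_iy_iK(\boldsymbol x_i,\boldsymbol x)$. With $r_i=\rho-y_if(\boldsymbol x_i)$, define

$$\mathcal L=\{i\mid r_i\ge h\},\qquad \mathcal C=\{i\mid 0<r_i<h\},\qquad \mathcal R=\{i\mid r_i\le0\}.$$

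Then $\alpha_i=h$ on $\mathcal L$, $\alpha_i=0$ on $\mathcal R$, and

$$\boldsymbol\alpha_{\mathcal C}=(\boldsymbol Q_{\mathcal C}+\lambda\boldsymbol I)^{-1}\big(\rho\lambda\mathbf 1-h\boldsymbol Q_{\mathcal C,\mathcal L}\mathbf 1\big),\tag{3}$$

where the last term is absent if $h=\infty$. A *breakpoint* is an interior point of the range at which the three sets are not locally constant. The $L$ breakpoints divide the range into *segments*.

Time is measured on a word RAM. Algorithms may be randomized, but their answers must always be correct, and we count expected time. The notation $\tilde O$ hides factors polylogarithmic in $n$, in the inverse accuracy, and in the endpoints of the parameter range and their inverses.

Fix $\mu\ge0$. Let $\nu$ be such that the integer product of two 0/1 matrices of sizes $n\times n$ and $n\times\lceil n^\mu\rceil$ can be computed in time $O(n^\nu)$. Necessarily $\nu\ge\max(2,1+\mu)$. Put

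$$T(m)=n^\nu\lceil m/n^\mu\rceil .$$

By splitting numbers into bits, an $n\times n$ by $n\times m$ product with $\tilde O(1)$-bit entries costs $\tilde O(T(m))$.

We write $\omega(\mu)$ for the infimum of $\nu$, and $\omega=\omega(1)$. These exponents are at most the usual algebraic ones. In particular $\omega<2.372$ and $\omega(2)<3.251$ [1], and $\omega(\mu)=2$ for $\mu\le0.32$ [25].

## III. The Regularization Path

We describe the algorithm for the more general family

$$\boldsymbol\alpha(t)=\mathop{\rm argmin}_{0\le\alpha_i\le h_i}\ \frac12\boldsymbol\alpha^\top\boldsymbol M(t)\boldsymbol\alpha-\boldsymbol q(t)^\top\boldsymbol\alpha,\qquad t\in[0,1].\tag{4}$$

Here $\boldsymbol M(t)=\sum_kt^k\boldsymbol M_k$ and $\boldsymbol q(t)$ are polynomials of degree at most $p$, where $p$ is a power of two. Their coefficients are dyadic numbers of $\ell$ bits. Each $h_i$ is $\infty$ or a nonnegative rational of $\ell$ bits. We assume that $\boldsymbol M(t)$ is symmetric and that, for a given integer $\kappa$,

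$$M_{ii}(t)\le1,\qquad \boldsymbol M(t)\succeq\boldsymbol I/\kappa .\tag{5}$$

Only the diagonal of $\boldsymbol M$ is bounded above. This is important because a kernel matrix usually has an eigenvalue of order $n$.

### A. Certified Polynomial Pieces

For any $\boldsymbol a\in\mathbb R^n$, define the residual $\boldsymbol e_t(\boldsymbol a)$ by

$$e_t(\boldsymbol a)_i={\rm median}\big\{a_i-h_i,\ \ (\boldsymbol M(t)\boldsymbol a-\boldsymbol q(t))_i,\ \ a_i\big\}.$$

It vanishes exactly at the solution, and it bounds the distance to the solution (Lemma 6). Given an accuracy $\varepsilon\in(0,1)$, put

$$\delta=\frac{\varepsilon}{2^{p+3}\kappa n^3}.$$

We start with the single interval $[0,1]$. In each round, the following steps are applied to all current intervals $J$ together.

1. Compute $\boldsymbol\alpha(t)$ within $\delta$ at $p+1$ equally spaced points of $J$, including its endpoints.
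2. Interpolate these vectors by a polynomial $\boldsymbol P_J$ of degree at most $p$.
3. If $\|\boldsymbol e_t(\boldsymbol P_J(t))\|_\infty\le\varepsilon/(2\kappa n^2)$ for **all** $t\in J$, output $(J,\boldsymbol P_J)$. Otherwise pass the two halves of $J$ to the next round.

Unless stated otherwise, distances between vectors are in the maximum norm. Because Step 3 covers the whole interval, it also accounts for points that enter and leave $\mathcal C$ between two interpolation nodes.

### B. Simultaneous Training

Step 1 asks for the solutions of $m$ problems. We store the iterates as the columns of an $n\times m$ matrix. The basic operation is a *sweep* of $n$ coordinate steps, with indices $i_1,\dots,i_n$ drawn in advance and shared by all columns.

Let $\Delta_{uc}$ be the increment made in column $c$ at step $u$. Apart from the gradient at the start of the sweep and a diagonal term, step $s$ needs only the sums

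$$\sum_{u<s}(\boldsymbol M_k)_{i_si_u}\,\Delta_{uc}.\tag{6}$$

The coefficients in (6) do not depend on the column. In particular, they do not depend on which of its variables are at their bounds. We therefore perform the first half of the steps recursively, add their contribution to the second half by matrix products, and then perform the second half recursively. Lemma 7 shows that a sweep costs $\tilde O(T(m))$ and that $\tilde O(\sqrt\kappa)$ sweeps suffice.

### C. Event Detection

An accurate path requires no nondegeneracy. To name the index sets exactly from finitely many bits, we need a separation parameter. Let $\mathcal B$ consist of the breakpoints and the two endpoints of the range.

**Assumption 1** *A number $\gamma\in(0,1)$ is given such that distinct points of $\mathcal B$ are at least $\gamma$ apart, and, for all $i$ and $\lambda$,*

$$\min\{|r_i(\lambda)|,\ |r_i(\lambda)-h|\}\ \ge\ \gamma\,{\rm dist}(\lambda,\mathcal B).$$

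Such a $\gamma$ exists unless some $r_i$ meets $0$ or $h$ with a vanishing one-sided derivative. Several points may change their sets at the same breakpoint. The running time depends on $\gamma$ only through $\log(1/\gamma)$.

The polynomial pieces give approximations of all the $r_i$. We find the events afterwards, as the places where one of these approximations comes close to $0$ or $h$.

### D. Computational Complexity

The algorithm competes with the shortest accurate piecewise polynomial description of the path.

**Theorem 1** *Consider one or more families (4) that share a matrix $\boldsymbol M(t)$ satisfying (5). For each family, suppose that $[0,1]$ can be divided into closed intervals on each of which $\boldsymbol\alpha(t)$ is within $\delta$ of a polynomial of degree at most $p$. Let $N$ be the total number of these intervals. Without knowing them, the algorithm returns $\tilde O(N)$ polynomial pieces that are within $\varepsilon$ of the solutions for all $t$. Its expected time is*

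$$\tilde O\big(\sqrt\kappa\;T(N)\big).$$

*Here $\tilde O$ also hides a polynomial in $p$, $\ell$ and $\log(\kappa N)$.*

For the SVM, $N$ exceeds the number of breakpoints by at most a constant on each doubling of $\lambda$. This gives our main result.

**Theorem 2** *For every $\boldsymbol Q$ as in Section II, a piecewise polynomial that is within $\varepsilon$ of the solution of (2) on all of $[\lambda_{\min},\lambda_{\max}]$ can be computed in expected time*

$$\tilde O\Big(\sqrt{1+1/\lambda_{\min}}\ \,T(L+1)\Big).\tag{7}$$

*It has $\tilde O(L+1)$ pieces of degree $\tilde O(1)$. Under Assumption 1, with a further factor polylogarithmic in $1/\gamma$, the algorithm also returns every breakpoint within $\varepsilon$ and the exact sets $\mathcal L,\mathcal C,\mathcal R$ of every segment.*

The loss in (1) is a sum, so a constant $\lambda$ corresponds to a penalty of order $1/n$ against the average loss. For a fixed range of $\lambda$ and inverse polynomial $\varepsilon$ and $\gamma$, the bound has the following consequences.

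- A path with $L\le n^{0.32}$ breakpoints costs $n^{2+o(1)}$, essentially the time to read $\boldsymbol Q$.
- A path with $L\ge n$ breakpoints costs $n^{\omega-1+o(1)}$ per breakpoint.
- For every $\zeta>0$ there is a $\mu$ such that paths with $L\ge n^\mu$ cost $O(n^{1+\zeta})$ per breakpoint, because $\omega(\mu)-\mu\to1$ [14]. This is almost the time to write down one solution.
- Even with schoolbook multiplication, the cost is $\tilde O(n^2)$ per breakpoint.

## IV. A Matching Lower Bound

The bound (7) cannot be improved without improving matrix multiplication. This is so even though the kernel matrix is supplied for free.

**Theorem 3** *Let $\boldsymbol A,\boldsymbol B,\boldsymbol C$ be 0/1 matrices of sizes $n\times n$, $n\times m$ and $m\times n$, where $m\le n$. In time $\tilde O(n^2)$ one can construct $4n+6m$ training points and their linear kernel matrix with the following properties. The squared hinge path on $[1/16,1/8]$ has exactly $3m$ breakpoints and satisfies Assumption 1 with $\gamma=n^{-O(1)}$. For some $\varepsilon=n^{-O(1)}$:*

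*(i) The solutions at the breakpoints, known within $\varepsilon$, determine $\boldsymbol{AB}$ in time $\tilde O(n^2)$.*

*(ii) The breakpoints alone, known within $\varepsilon$, determine the diagonal of $\boldsymbol{CAB}$ in time $\tilde O(n)$.*

*(iii) If $\boldsymbol A=\boldsymbol B$ is the adjacency matrix of a graph, one can also construct $n$ validation points, their kernel values, and a subinterval of the range, in time $\tilde O(n^2)$. The minimum number of validation errors on that subinterval is less than $n$ if and only if the graph has a triangle.*

Theorem 2 and part (i) identify the exponent of the problem.

**Corollary 4** *Let $0\le\mu\le1$. Consider instances with $O(n^\mu)$ breakpoints in $[1/16,1/8]$, with inverse polynomial $\varepsilon$ and $\gamma$. The infimum of the exponents of algorithms that return the breakpoints and the solutions at them is exactly $\omega(\mu)$.*

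Training at a single $\lambda$ in this range takes time $\tilde O(n^2)$, by [22] or by Lemma 7 with $m=1$. Thus paths of linear length have the same exponent as a single fit if and only if $\omega=2$.

Parts (ii) and (iii) show that asking for less output leaves a familiar obstacle. Listing the breakpoints counts the triangles through every vertex of a graph, and exact model selection detects a triangle. No algorithm with exponent below $\omega$ is known for either task on dense graphs.

## V. Model Selection and Other Paths

One more product with the validation kernel matrix gives the decision values of up to $n$ validation points along the path. Root isolation then gives their predicted labels at every $\lambda$, except where a decision value is within the working accuracy of zero. The cost is again (7). Theorem 1 also covers the following paths.

**Theorem 5** *Each of these paths can be computed within $\varepsilon$ in the stated expected time.*

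*(a) The paths of (2) for $S$ subsets of the training set, with $L$ breakpoints in total: $\tilde O\big(\sqrt{1+1/\lambda_{\min}}\ T(L+S)\big)$, where $\tilde O$ also hides powers of $\log S$.*

*(b) The path of (2) at a fixed $\lambda$, as $g$ varies in the kernel $\exp(-g\|\boldsymbol x_i-\boldsymbol x_j\|^2)$, if the distances are given and the path has $L$ breakpoints: $\tilde O\big(\sqrt{1+1/\lambda}\ T(L+1+n/\lambda)\big)$.*

*(c) The path of the hinge loss SVM without offset, or of the Lasso with $n$ predictors, with $L$ breakpoints: $\tilde O(\sqrt\kappa\,T(L+1))$. Here the data are polynomially bounded, and the Gram matrix is assumed to satisfy (5).*

For example, if every leave-one-out path has $O(n)$ breakpoints in a fixed range, then all $n$ of them together cost $O(n^{3.251})$. Part (b) concerns the kernel path of [26], which is not even piecewise rational. For constant $\lambda$ and $L=O(n)$, it too costs $n^{\omega+o(1)}$.

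## VI. Conclusion

We showed that computing a regularization path of at most linear length for the quadratic loss SVM is equivalent to matrix multiplication. The algorithm needs no eigenvalue decomposition and no matrix inverse.

The equivalence concerns ranges on which $\lambda$ is bounded below. Our bound grows as $\lambda_{\min}^{-1/2}$, and we do not know whether this can be made polylogarithmic. For the same reason, we obtain no improvement for the hinge loss with a nearly singular kernel matrix. The results are asymptotic, and we have not implemented the algorithm.

## Appendix

We use one standard fact [2, Ch. 10]. The real roots of a constant number of rational univariate polynomials can be isolated, ordered and approximated, and the signs at and between them determined, in time polynomial in the degrees, the bit lengths and the number of digits requested.

By (5), $|M_{ij}|\le1$ and $\|\boldsymbol M\|_2\le n$. Since $\mathbf 0$ is feasible in (4), we also have $\|\boldsymbol\alpha\|_2\le2\kappa\|\boldsymbol q\|_2$. The upper bounds rest on two lemmas.

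**Lemma 6** *For every $\boldsymbol a\in\mathbb R^n$,*

$$n^{-1}\|\boldsymbol e_t(\boldsymbol a)\|_\infty\le\|\boldsymbol a-\boldsymbol\alpha(t)\|_\infty\le2\kappa n^2\|\boldsymbol e_t(\boldsymbol a)\|_\infty.\tag{8}$$

*If $\boldsymbol\alpha'$ solves the problem on the same box with data $(\boldsymbol M',\boldsymbol q')$, then*

$$\|\boldsymbol\alpha'-\boldsymbol\alpha(t)\|_\infty\le2\kappa n^2\big\|(\boldsymbol M(t)-\boldsymbol M')\boldsymbol\alpha'-(\boldsymbol q(t)-\boldsymbol q')\big\|_\infty.\tag{9}$$

**Lemma 7** *Consider $m$ problems (4) with a common polynomial $\boldsymbol M$, each at its own dyadic value of $t$ with $\tilde O(1)$ bits. All their solutions can be computed within $\delta$ in expected time $\tilde O(\sqrt\kappa\,T(m))$. Here $\tilde O$ is as in Theorem 1, with $m$ in place of $N$.*

### A. Proof of Lemma 6

*Proof:* We omit $t$ and put $\boldsymbol d=\boldsymbol a-\boldsymbol\alpha$ and $\boldsymbol e=\boldsymbol e(\boldsymbol a)$. The point $\boldsymbol a-\boldsymbol e$ is the projection of $\boldsymbol a-(\boldsymbol{Ma}-\boldsymbol q)$ onto the box. Hence $\boldsymbol e(\boldsymbol\alpha)=\mathbf 0$. The median is 1-Lipschitz in the maximum norm, and $\|\boldsymbol{Md}\|_\infty\le n\|\boldsymbol d\|_\infty$. This gives the left inequality of (8).

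The projection property and the optimality of $\boldsymbol\alpha$ give, respectively,

$$(\boldsymbol{Ma}-\boldsymbol q-\boldsymbol e)^\top(\boldsymbol d-\boldsymbol e)\le0,\qquad(\boldsymbol{M\alpha}-\boldsymbol q)^\top(\boldsymbol d-\boldsymbol e)\ge0 .$$

Subtracting, we get $(\boldsymbol{Md}-\boldsymbol e)^\top(\boldsymbol d-\boldsymbol e)\le0$. Therefore

$$\|\boldsymbol d\|_2^2/\kappa\le\boldsymbol d^\top\boldsymbol{Md}\le(1+n)\|\boldsymbol d\|_2\|\boldsymbol e\|_2,$$

which gives the right inequality. Finally, $\boldsymbol\alpha'$ has residual zero for its own data. The Lipschitz property of the median and (8) then give (9). ■

### B. Proof of Lemma 7

*Proof:* We first analyze one column, using Euclidean norms. Let $F$ be its objective, $\mathcal K$ its box and $\boldsymbol\alpha$ its solution.

*Outer loop.* Define the Moreau envelope

$$\psi(\boldsymbol v)=\min_{\boldsymbol a\in\mathcal K}G_{\boldsymbol v}(\boldsymbol a),\qquad G_{\boldsymbol v}(\boldsymbol a)=F(\boldsymbol a)+\tfrac12\|\boldsymbol a-\boldsymbol v\|^2 .$$

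It is $(1+\kappa)^{-1}$-strongly convex, has a 1-Lipschitz gradient, and attains its minimum $\psi^*$ at $\boldsymbol\alpha$. The minimizer of $G_{\boldsymbol v}$ on $\mathcal K$ is $\boldsymbol v-\nabla\psi(\boldsymbol v)$.

Put $\theta=1/\lceil\sqrt{1+\kappa}\rceil$ and $\boldsymbol a_0=\boldsymbol a_{-1}=\mathbf 0$. Let $\boldsymbol a_{k+1}$ be within $\sigma$ of the minimizer of $G_{\boldsymbol v}$, where

$$\boldsymbol v=\boldsymbol a_k+\frac{1-\theta}{1+\theta}(\boldsymbol a_k-\boldsymbol a_{k-1}).$$

Define

$$\boldsymbol s_k=\boldsymbol a_k-(1-\theta)\boldsymbol a_{k-1}-\theta\boldsymbol\alpha,\qquad V_k=\psi(\boldsymbol a_k)-\psi^*+\tfrac12\|\boldsymbol s_k\|^2 .$$

Suppose first that the step is exact. Put $\boldsymbol g=\nabla\psi(\boldsymbol v)$ and

$$\boldsymbol u=\boldsymbol v-(1-\theta)\boldsymbol a_k-\theta\boldsymbol\alpha=(1-\theta)\boldsymbol s_k+\theta^2(\boldsymbol v-\boldsymbol\alpha).$$

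Smoothness and strong convexity give

$$\psi(\boldsymbol a_{k+1})-\psi^*\le(1-\theta)(\psi(\boldsymbol a_k)-\psi^*)+\boldsymbol g^\top\boldsymbol u-\tfrac12\|\boldsymbol g\|^2-\tfrac{\theta^3}2\|\boldsymbol v-\boldsymbol\alpha\|^2 .$$

Also $\boldsymbol s_{k+1}=\boldsymbol u-\boldsymbol g$, and convexity gives $\|\boldsymbol u\|^2\le(1-\theta)\|\boldsymbol s_k\|^2+\theta^3\|\boldsymbol v-\boldsymbol\alpha\|^2$. Together these yield $V_{k+1}\le(1-\theta)V_k$.

Since $\|\nabla\psi\|^2\le2(\psi-\psi^*)$, the quantity $\sqrt{V_{k+1}}$ is 1-Lipschitz in $\boldsymbol a_{k+1}$. For inexact steps we therefore have

$$\sqrt{V_{k+1}}\le(1-\theta/2)\sqrt{V_k}+\sigma .$$

Moreover $V_0\le\|\boldsymbol\alpha\|^2$ and $\|\boldsymbol a_k-\boldsymbol\alpha\|\le\sqrt{2V_k}/\theta$. Take $\delta'=\delta/(2\kappa n^3)$ and $\sigma=\theta^2\delta'/8$. Then $\tilde O(\sqrt\kappa)$ outer steps reach accuracy $\delta'$, and all iterates have norm $2^{\tilde O(1)}$.

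*Inner loop.* The function $G=G_{\boldsymbol v}$ is 1-strongly convex, and its Hessian has diagonal at most 2. Start at $\boldsymbol a=\mathbf 0$. At each step choose $i$ uniformly at random, and replace $a_i$ by the projection of $a_i-\partial_iG(\boldsymbol a)/2$ onto $[0,h_i]$. This minimizes the upper bound $\partial_iG(\boldsymbol a)\Delta+\Delta^2$ on the change of $G$.

Let $\boldsymbol a^*$ minimize $G$ on $\mathcal K$. The expected change of $G$ is at most

$$\frac1n\min_{\boldsymbol z\in\mathcal K}\big\{\nabla G(\boldsymbol a)^\top(\boldsymbol z-\boldsymbol a)+\|\boldsymbol z-\boldsymbol a\|^2\big\}\le-\frac{G(\boldsymbol a)-G(\boldsymbol a^*)}{2n},$$

where we took $\boldsymbol z=(\boldsymbol a+\boldsymbol a^*)/2$ and used strong convexity.

We round each new coordinate down to a multiple of $2^{-b}$, which preserves feasibility. All other arithmetic is exact. On the set $G\le G(\mathbf 0)+1$ the gradient has norm $2^{\tilde O(1)}$, so rounding raises $G$ by at most $2^{-b+\tilde O(1)}$. For a large enough $b=\tilde O(1)$, the iterates stay in this set during $\tilde O(n)$ steps. After $j$ sweeps the expected gap is thus at most $(e^{-j/2}+2^{-b})2^{\tilde O(1)}$.

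We now apply Markov's inequality and a union bound over the columns and the outer steps. This requires no independence between columns. For suitable $j,b=\tilde O(1)$, all inner loops reach accuracy $\sigma$ with probability at least $1/2$.

A run is abandoned if its numbers exceed the prescribed length. It is accepted if every final residual has maximum norm at most $\delta/(2\kappa n^2)$. Otherwise we start again. By (8), accepted answers are correct, and a run that reaches accuracy $\delta'$ is accepted. The expected number of runs is at most 2.

*Cost of a sweep.* By splitting the columns into groups, we may assume $m\le\lceil n^\mu\rceil$. The initial gradients, and likewise the final residuals, need $p+1$ matrix products. Once the sums (6) are known, a step costs $\tilde O(1)$ per column. This includes combining the sums with the powers of that column's $t$.

Consider the level of the recursion in Section III-B at which blocks have length about $d$. It has $O(n/d)$ nodes, and each node performs $p+1$ products of shape $d\times d$ by $d\times m$. We split each product into $O((n/d)^\mu)$ products with $\lceil d^\mu\rceil$ columns. The level then costs

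$$\tilde O\big((n/d)^{1+\mu}d^{\nu}\big)\le\tilde O(n^\nu),$$

because $\nu\ge1+\mu$. There are $O(\log n)$ levels and $\tilde O(\sqrt\kappa)$ sweeps. ■

### C. Proof of Theorem 1

*Proof:* Every output piece is within $\varepsilon$ of the solution, by (8).

Suppose that $\boldsymbol\alpha$ is within $\delta$ of a polynomial $\boldsymbol P$ of degree at most $p$ on $J$. For equally spaced nodes, the $j$th Lagrange polynomial is bounded by $\binom pj$ on $J$. The computed values are within $2\delta$ of $\boldsymbol P$. Hence $\boldsymbol P_J$ is within $2^{p+1}\delta$ of $\boldsymbol P$, and within $2^{p+2}\delta$ of $\boldsymbol\alpha$. By (8), its residual is at most

$$n2^{p+2}\delta=\frac{\varepsilon}{2\kappa n^2}.$$

Thus $J$ is accepted.

It follows that a rejected interval has a division point of the assumed partition in its interior. For each family, the intervals of one round have disjoint interiors. So fewer than $N$ intervals are rejected in a round, and each round treats at most $2N$ intervals.

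By (9), $\boldsymbol\alpha(t)$ is Lipschitz with constant $2^{\tilde O(1)}$. After $\tilde O(1)$ rounds it is within $\delta$ of a constant on every remaining interval, and the algorithm stops.

In each round, Step 1 costs $\tilde O(\sqrt\kappa\,T(N))$ by Lemma 7, and Step 2 costs $\tilde O(nN)$. For Step 3 we multiply each $\boldsymbol M_k$ by the coefficient vectors of all the $\boldsymbol P_J$, at cost $\tilde O(T(N))$. For each $i$ and $J$, the test is then a sign condition on at most six polynomials of degree at most $2p$. It is decided exactly in time $\tilde O(1)$. Since $nN\le T(N)$, the bound follows. ■

### D. Proof of Theorem 2

*Proof:* Divide the range into $\tilde O(1)$ blocks $[a,a']$ with $a'\le2a$. On one block, put

$$\lambda=a+t(a'-a),\qquad\boldsymbol M=\frac{\boldsymbol Q+\lambda\boldsymbol I}{2+4a},\qquad\boldsymbol q=\frac{\rho\lambda\mathbf 1}{2+4a}.$$

Condition (5) holds for $\kappa=\lceil8+4/a\rceil$, with a factor 2 to spare in both inequalities.

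Cut the block into four equal parts, and cut again at the breakpoints. This gives at most $L+4$ intervals, each of half-length at most $a/8$. On each of them the solution is given by one formula (3), which extends to the endpoints by continuity.

The poles of (3) are real and nonpositive. On the complex disc of radius $a/2$ about the midpoint of the interval, (3) is therefore analytic. It is bounded there by a number $R$ that is polynomial in $n$ and $1/a$. By Cauchy's estimate, its Taylor polynomial of degree $p$ has error at most $R4^{-p}$ on the interval. Since $\delta$ decreases only as $2^{-p}$, some $p=\tilde O(1)$ makes this error at most $\delta/2$.

Next round the coefficients of $\boldsymbol M$ and $\boldsymbol q$ to $\ell=\tilde O(1)$ bits. For large enough $\ell$, condition (5) is preserved, and by (9) the path moves by at most $\delta/2$. Theorem 1 applies to the rounded problem with $N\le L+4$, whatever its own number of breakpoints. The total error is below $2\varepsilon$, and halving $\varepsilon$ proves the first claim.

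For the second claim, put $\varepsilon'=\gamma\min(\varepsilon,\gamma)/20$. Compute the path accurately enough that $\tilde{\boldsymbol r}=\rho\mathbf 1-\boldsymbol Q\tilde{\boldsymbol\alpha}/\lambda$ is within $\varepsilon'$ of $\boldsymbol r$. One more matrix product gives the piecewise polynomial $\lambda\tilde{\boldsymbol r}$.

Let $Z$ be the set of $\lambda$ at which some $\tilde r_i$ is within $\varepsilon'$ of $0$ or $h$. Root isolation and sorting find $Z$ in time $\tilde O(n(L+1))$. By continuity, some $r_i$ equals $0$ or $h$ at every breakpoint, so $Z$ contains all breakpoints. By Assumption 1, every point of $Z$ is within $2\varepsilon'/\gamma=\min(\varepsilon,\gamma)/10$ of $\mathcal B$.

Thus $Z$ consists of clusters of diameter at most $\gamma/5$, separated by at least $4\gamma/5$. After we discard any clusters at the two ends of the range, there is exactly one cluster for each breakpoint. Midway between consecutive approximate points of $\mathcal B$ we are outside $Z$. There $\tilde{\boldsymbol r}$ determines the index sets exactly. ■

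### E. Proof of Theorem 3

*Proof:* We work on $\lambda\in[1,2]$ with points of squared norm at most 5. Dividing the points by 4 and $\lambda$ by 16 leaves $\boldsymbol\alpha$ unchanged and gives the stated normalization. All labels are $+1$; negating a point together with its label would change nothing.

Let $\xi=2^{-\lceil c\log_2n\rceil}$ for a large constant $c$, and put $\eta=\xi^2$. The notation $O^*$ hides a fixed power of $n$ that does not depend on $c$.

*Construction.* Write $\boldsymbol B_k$ for the $k$th column of $\boldsymbol B$, and set $\boldsymbol B_0=\mathbf 0$. Define an $n\times2m$ matrix $\boldsymbol B'$ by $\boldsymbol B'_{2k-1}=-\boldsymbol B'_{2k}=\boldsymbol B_k-\boldsymbol B_{k-1}$. The function

$$\boldsymbol b(s)=\sum_{j=1}^{2m}\boldsymbol B'_j\,(s-j)_+$$

equals $\boldsymbol B_k$ on $[2k,2k+1]$ and is linear between these intervals.

We use four layers of *units*, each of which will consist of two training points.

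- Layer 0 has $2m$ ramp units, with thresholds $\tau=1+\eta j$ for $j=1,\dots,2m$.
- Layers 1 and 2 have $n$ linear units each.
- Layer 3 has $m$ ramp units, with thresholds $\tau=1+\eta(2k+\frac12)$ for $k=1,\dots,m$.

Let $\boldsymbol E$ be the symmetric matrix indexed by the units whose only nonzero blocks are

$$\boldsymbol E_{1,0}=-\eta\boldsymbol B',\qquad\boldsymbol E_{2,1}=-\eta\boldsymbol A,\qquad\boldsymbol E_{3,2}=\eta^3\boldsymbol C$$

and their transposes.

We give each unit $a$ a vector $\boldsymbol u_a$. For each pair $a<b$ with $E_{ab}\ne0$, introduce a coordinate in which $\boldsymbol u_a$ has entry $\xi$ and $\boldsymbol u_b$ has entry $E_{ab}/\xi$. Also give $\boldsymbol u_a$ a private coordinate with entry $\xi$. All other entries are zero. The Gram matrix $\boldsymbol\Gamma$ of these vectors equals $\boldsymbol E$ off the diagonal, and its absolute row sums are $O^*(\eta)$.

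Finally, let $\boldsymbol o_a$ be a new unit coordinate vector for each unit. A linear unit consists of the points $\boldsymbol o_a\pm\boldsymbol u_a$. A ramp unit consists of an *anchor* $\boldsymbol o_a$ and the point $t_a\boldsymbol o_a+\boldsymbol u_a$, where $t_a=1+\tau_a$. There are $4n+6m$ points. Their sparse representations and their kernel matrix can be written in time $\tilde O(n^2)$.

*The path.* With $\beta_i=\alpha_i/\lambda$, the optimality conditions are

$$\boldsymbol w=\sum_i\beta_i\boldsymbol x_i,\qquad\lambda\beta_i=(1-\boldsymbol x_i^\top\boldsymbol w)_+ .$$

For a linear unit, let $z_a$ be the difference of its two coefficients. For a ramp unit, let $z_a$ be the coefficient of its second point. Then $\boldsymbol u_a^\top\boldsymbol w=(\boldsymbol{\Gamma z})_a$.

Suppose for the moment that the anchors and the points of the linear units have positive coefficients. Solving their equations shows that these coefficients are $(1-t_az_a)/(1+\lambda)$ and $1/(\lambda+2)\pm z_a/2$, respectively. The remaining conditions become

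$$z_a=-\frac2\lambda(\boldsymbol{\Gamma z})_a\quad\text{(linear)},\qquad z_a=\frac{(v_a)_+}{\lambda(1+\lambda+t_a^2)}\quad\text{(ramp)},\tag{10}$$

where

$$v_a=\lambda-\tau_a-(1+\lambda)(\boldsymbol{\Gamma z})_a .$$

The right side of (10) is a contraction in $\boldsymbol z$ with constant $O^*(\eta)$, and it has norm at most $1/6$ at $\boldsymbol z=\mathbf 0$. Hence (10) has a unique solution, and $\|\boldsymbol z\|_\infty\le1/5$. This solution is $O(1)$-Lipschitz in $\lambda$, vanishes at $\lambda=1$, and is $O^*(\eta)$ on the linear units. The eliminated coefficients are then at least $1/6$. So the supposition holds, and (10) describes the SVM solution.

For the second point of a ramp unit, $r=v_a/(1+\lambda)$ if $v_a\le0$, and $r=v_a/(1+\lambda+t_a^2)$ otherwise. The function $v_a$ increases with slope at least $1/2$, and $v_a(\tau_a)=O^*(\eta^2)$. It thus has a single zero $\lambda_a=\tau_a+O^*(\eta^2)$, and $|r|\ge|\lambda-\lambda_a|/16$. All other points have $r\ge1/6$. There are therefore exactly $3m$ breakpoints. They are at least $\eta/4$ from each other and from the endpoints. After rescaling, Assumption 1 holds with $\gamma=\eta/64$.

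*Reading the products.* Write $\lambda=1+\eta s$ with $0\le s\le2m+1$, and let $\boldsymbol z^{(j)}$ be the part of $\boldsymbol z$ in layer $j$. In this window $\boldsymbol z=O^*(\eta)$. The linear equations in (10) give first $\boldsymbol z^{(1)},\boldsymbol z^{(2)}=O^*(\eta^2)$, and then $\boldsymbol z^{(2)}=O^*(\eta^3)$. Substituting layer by layer, we obtain

$$\begin{aligned}z^{(0)}_j&=\tfrac16\eta\,(s-j)_++O^*(\eta^2),\\ \boldsymbol z^{(1)}&=\tfrac13\eta^2\,\boldsymbol b(s)+O^*(\eta^3),\\ \boldsymbol z^{(2)}&=\tfrac23\eta^3\boldsymbol{Ab}(s)+O^*(\eta^4).\end{aligned}\tag{11}$$

Let $a$ be the $k$th unit of layer 3. At its breakpoint we have $\boldsymbol b(s)=\boldsymbol B_k$. For large $c$, rounding $\frac32\eta^{-3}\boldsymbol z^{(2)}$ to the nearest integer vector gives the $k$th column of $\boldsymbol{AB}$. This proves (i).

At the same breakpoint $v_a=z_a=0$, so

$$\lambda_a-\tau_a=(1+\lambda_a)\,\eta^3(\boldsymbol{Cz}^{(2)})_k=\tfrac43\eta^6(\boldsymbol{CAB})_{kk}+O^*(\eta^7).$$

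This proves (ii). The accuracy $\varepsilon=\eta^7$ suffices for both parts.

For (iii), put $H_{ik}=-\frac12-n(1-A_{ik})$, and form $\boldsymbol H'$ from $\boldsymbol H$ as $\boldsymbol B'$ was formed from $\boldsymbol B$. The entry of $\boldsymbol w$ in the private coordinate of unit $a$ is $\xi z_a$. Using only private coordinates, we can therefore write down a validation point $i$, with label $+1$, whose decision value is a positive multiple of

$$\tfrac32\eta^{-3}z_i^{(2)}+6\eta^{-1}(\boldsymbol H'\boldsymbol z^{(0)})_i .$$

Each of its kernel values with a training point involves at most one coordinate, so all of them take time $\tilde O(n^2)$.

By (11), on $2\le s\le2n+1$ this expression is within $O^*(\eta)$ of a piecewise linear interpolation of the numbers $(\boldsymbol A^2)_{ik}+H_{ik}$, $k=1,\dots,n$. Such a number is at least $1/2$ if $\{i,k\}$ is an edge of a triangle, and at most $-1/2$ otherwise. Thus some validation point is classified correctly somewhere on this subinterval if and only if the graph has a triangle. ■

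### F. Proof of Theorem 5

*Proof:* (a) Set $h_i=0$ for the omitted points. All $S$ families then share $\boldsymbol M(t)$. The proof of Theorem 2 applies with $N\le L+4S$ on each block.

(b) Divide the range into blocks $[a,a']$ with $a'\le2a$, and put $g=a+t(a'-a)$. Divide the objective (2) by $2+2\lambda$. Then (5) holds, with a factor 2 to spare, for some $\kappa=O(1+1/\lambda)$.

Each $Q_{ij}(t)$ is entire and is bounded by 1 for ${\rm Re}\,t\ge-1$. Its Taylor polynomial of degree $p$ about $1/2$ thus has error at most $3^{-p}$ on $[0,1]$. For suitable $p,\ell=\tilde O(1)$, truncation and rounding preserve (5), and by (9) they move the path by at most $\delta/2$.

For ${\rm Re}\,t\ge-1/2$ and $D=\|\boldsymbol x_i-\boldsymbol x_j\|^2$, we have $|Q_{ij}'(t)|\le aDe^{-aD/2}<1$. Put $\varrho=\min\{1/2,\lambda/(2n)\}$. Within distance $\varrho$ of $[0,1]$, every matrix $\boldsymbol Q_{\mathcal C}(t)+\lambda\boldsymbol I$ therefore has an inverse of norm at most $2/\lambda$. So (3) is analytic and polynomially bounded there.

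Cut $[0,1]$ into intervals of length at most $\varrho/2$, and cut again at the breakpoints. The Taylor estimate in the proof of Theorem 2 applies to each interval. Hence $N\le L+O(1+n/\lambda)$, and Theorem 1 gives the bound.

(c) The dual of the hinge loss SVM is (4) with $\boldsymbol M=\boldsymbol Q$, $\boldsymbol q=\lambda\mathbf 1$ and $h_i=1$.

For the Lasso objective $\frac12\boldsymbol\beta^\top\boldsymbol{G\beta}-\boldsymbol c^\top\boldsymbol\beta+\lambda\|\boldsymbol\beta\|_1$, write $\boldsymbol\beta=\boldsymbol\beta^+-\boldsymbol\beta^-$. Minimize, over $\boldsymbol\beta^\pm\ge\mathbf 0$,

$$\tfrac12\boldsymbol\beta^\top(\boldsymbol G-\boldsymbol I/\kappa)\boldsymbol\beta+\frac{\|\boldsymbol\beta^+\|_2^2+\|\boldsymbol\beta^-\|_2^2}{2\kappa}-\boldsymbol c^\top\boldsymbol\beta+\lambda\mathbf 1^\top(\boldsymbol\beta^++\boldsymbol\beta^-).$$

The Hessian satisfies (5). At the optimum $\boldsymbol\beta^+$ and $\boldsymbol\beta^-$ have disjoint supports, so they are the positive and negative parts of the Lasso solution.

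Both paths are linear between breakpoints. After rounding the data as before, Theorem 1 applies with $p=1$ and $N\le L+1$. ■
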